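\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{prf}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Lx}{L_{w,\mathbf{x}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Elementary error analysis of least-square regression with Fredholm kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tao, Yuan and Song stated a generalization bound for regularized regression with Fredholm kernel. Their argument rests on a uniform concentration inequality from empirical process theory. We give a short, self-contained proof in which one Gaussian integral takes the place of that inequality. The proof needs no capacity condition on the outer kernel and gives faster learning rates. We also prove a variant of the bound, used in their derivation of rates, whenever the regularization parameter is at least the reciprocal of the number of inputs. An example shows that this variant is false without a restriction on the parameter.
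\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section1}

Fredholm learning, proposed for semi-supervised problems by Que, Belkin and Wang \cite{que}, fits the labels through an integral operator estimated from the inputs. Its generalization error was studied by Tao, Yuan and Song \cite{tao} for regression and by Gong, Xu and Chen \cite{gong} for classification. The argument in \cite{tao} is the only one we know for the regression bound. It applies the localized empirical process inequality of \cite{wu} to two function classes, and it also quotes a Bernstein inequality in Hilbert space \cite{pinelis}.

This paper proves the bound without quoting any concentration theorem. Given the inputs, the algorithm is ordinary ridge regression, so its error at the sample points can be computed directly. To pass from the sample points to the whole distribution, we integrate the Chernoff bound for a single function against a Gaussian weight. The empirical error is quadratic, so the cost of this step is a determinant. Clipping is monotone, so the Gaussian perturbation can be removed at the cost of a factor $2$. No chaining, peeling or matrix concentration is involved.

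Gaussian averaging is the PAC-Bayesian device of Langford and Shawe-Taylor \cite{langford}. It was developed for least squares by Audibert and Catoni \cite{audibert} and by Oliveira \cite{oliveira}, whose lower bound for empirical quadratic forms is the closest precedent for our Proposition \ref{prop2}. The factor $2$ parallels the familiar comparison of a majority vote with its Gibbs classifier. For a kernel fixed in advance, short analyses in expectation are due to Mourtada and Rosasco \cite{mourtada} and to Jun, Cutkosky and Orabona \cite{jun}. The latter treat a randomized clipped estimator by means of the same determinant. Here we need exponential confidence, and the kernel depends on the sample.

Section \ref{section2} recalls the algorithm, Section \ref{section3} states the results, and Section \ref{section4} proves them. Section \ref{section5}, which is not used in those proofs, examines very small regularization parameters. Section \ref{section6} concludes.

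\section{Regression with Fredholm kernel}\label{section2}

Let $\rho$ be a distribution on $\cX\times[-M,M]$, where $\cX\subset\mathbb R^d$ is compact. Write $\rho_\cX$ for its marginal, $\|\cdot\|_2$ for the norm of $L^2_{\rho_\cX}$, and $f_\rho(x)=\Ex[y\mid x]$. We observe $\bz=\{(x_i,y_i)\}_{i=1}^l$ drawn from $\rho$ and $x_{l+1},\dots,x_{l+u}$ drawn from $\rho_\cX$, all independently. Put $n=l+u$ and $\bx=\{x_i\}_{i=1}^n$. The expected and empirical risks are
\[
\mathcal E(g)=\int(y-g(x))^2d\rho,\qquad \mathcal E_\bz(g)=\frac1l\sum_{i=1}^l(y_i-g(x_i))^2 .
\]

The inner kernel $K$ is a Mercer kernel on $\cX$. Its reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$ is separable, and we write $K_x=K(x,\cdot)$. The outer kernel $w$ is any continuous function on $\cX^2$. Fix $\omega,\kappa>0$ with $|w|\le\omega$ and $K(x,x)\le\kappa^2$, and set $b=\omega\kappa$. The operators
\[
L_wf(x)=\int_\cX w(x,x')f(x')\,d\rho_\cX(x'),\qquad
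\Lx f(x)=\frac1n\sum_{i=1}^n w(x,x_i)f(x_i)
\]
both satisfy
\begin{equation}\label{bounded}
\|Af\|_\infty\le\omega\|f\|_\infty\le b\|f\|_K,\qquad A\in\{L_w,\Lx\}.
\end{equation}
For $\lambda>0$ the algorithm computes
\[
f_\bz=\argmin_{f\in\HK}\big\{\mathcal E_\bz(\Lx f)+\lambda\|f\|_K^2\big\}
\]
and predicts with $\pi(\Lx f_\bz)$, where $\pi(g)=\max\{-M,\min\{g,M\}\}$. We denote the excess risk after clipping by
\[
\cR(g)=\mathcal E(\pi(g))-\mathcal E(f_\rho)=\|\pi(g)-f_\rho\|_2^2\le 4M^2 .
\]

\section{Generalization bound}\label{section3}

The assumptions are those of \cite{tao}. Let $\mathcal N_\infty$ denote covering numbers in $C(\cX)$, and let
\[
B_R=\{f\in\HK:\|f\|_K\le R\},\qquad
\tilde B_R=\Big\{\sum_{i=1}^n\alpha_iw(\cdot,v_i):\sum_{i=1}^n|\alpha_i|\le R,\ v_i\in\cX\Big\}.
\]

\begin{assumption}[Capacity condition]\label{ass1}
There are positive constants $s,p,c_{s,K},c_{p,w}$ such that, for all $\varepsilon>0$,
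\[
{\rm(a)}\ \log\mathcal N_\infty(B_1,\varepsilon)\le c_{s,K}\varepsilon^{-s},\qquad
{\rm(b)}\ \log\mathcal N_\infty(\tilde B_1,\varepsilon)\le c_{p,w}\varepsilon^{-p}.
\]
\end{assumption}

Let $D(\lambda)$ be the minimum of $\|L_wf-f_\rho\|_2^2+\lambda\|f\|_K^2$ over $\HK$, and let $f_\lambda$ attain it.

\begin{assumption}[Approximation condition]\label{ass2}
There are $\beta\in(0,1]$ and $c_\beta>0$ such that $D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.
\end{assumption}

Theorem 1 of \cite{tao} asserts that, with confidence $1-\delta$,
\begin{equation}\label{A}\tag{A}
\cR(\Lx f_\bz)\le c\log^2(6/\delta)\big(\lambda^{-\frac s{2+s}}l^{-\frac s{2+s}}+\lambda^\beta+\lambda^{\beta-1}l^{-\frac s{2+p}}\big).
\end{equation}
The learning rates in that paper are computed from the variant
\begin{equation}\label{B}\tag{B}
\cR(\Lx f_\bz)\le c\log^2(6/\delta)\big(\lambda^{-\frac s{2+s}}l^{-\frac 2{2+s}}+\lambda^\beta+\lambda^{\beta-1}l^{-\frac 2{2+p}}\big),
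\end{equation}
which is stronger when $s<2$. We treat both. Put
\[
\sigma=\min\{s,2\},\qquad W=\lambda^{-\sigma/2}l^{-1}+\lambda^\beta+\lambda^{\beta-1}l^{-1}.
\]

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{ass1}(a) and \ref{ass2} hold. For $0<\lambda\le1$ and $0<\delta<1$, with confidence $1-\delta$,
\begin{equation}\label{main}
\cR(\Lx f_\bz)\le c\log^2(6/\delta)\Big(1+\frac1{\lambda(l+u)}\Big)W .
\end{equation}
Moreover, for any $p>0$, \eqref{A} holds for every $\lambda>0$, and \eqref{B} holds for every $\lambda\ge1/(l+u)$. The constants do not depend on $l,u,\lambda,\delta$.
\end{theorem}

Some restriction in \eqref{B} is necessary, by Proposition \ref{prop6} below. Choosing $\lambda$ gives the following rates, where $a=2\beta+s\beta+s$.

\begin{theorem}\label{thm2}
Under the same assumptions, $\cR(\Lx f_\bz)\le\tilde c\log^2(6/\delta)\,l^{-\theta}$ with confidence $1-\delta$ in each of the following cases:
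\begin{itemize}
\item[\rm(i)] $\lambda=l^{-\frac2{2+p}}$ and $\theta=\min\{\frac{2\beta}{2+p},\frac2{2+s}-\frac{2s}{(2+s)(2+p)}\}$;
\item[\rm(ii)] $a\ge2$, $\lambda=l^{-2/a}$ and $\theta=2\beta/a$;
\item[\rm(iii)] $\lambda=l^{-\theta/\beta}$ and $\theta=\min\{\beta,\frac{2\beta}{2\beta+\sigma}\}$.
\end{itemize}
\end{theorem}

Case (i) is the first case of \cite[Theorem 2]{tao}. Cases (i) and (ii) contain both rates displayed there for $s=p$, including the one that approaches $O(l^{-1})$. Case (iii) improves on them: for $\beta=s=p=1$ it gives $l^{-2/3}$ instead of $l^{-1/2}$.

The exponent printed in the second case of \cite[Theorem 2]{tao} is negative, so that assertion holds trivially. Substituting its parameter $\lambda=l^{-2/a}$ in \eqref{B} gives instead
\begin{equation}\label{corrected}
\theta=\min\Big\{\frac{2\beta}a,\ \frac2{2+p}-\frac{2(1-\beta)}a\Big\}.
\end{equation}
This rate holds as well, by (ii) if $a\ge2$ and by Proposition \ref{prop5} if $a<2$.

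\section{Error analysis}\label{section4}

Dividing the labels by $M$, we may assume $M=1$. We take $\lambda\le1$, since \eqref{A} and \eqref{B} otherwise follow from $\cR\le4$. Write $t=\log(6/\delta)>1$. The letter $C$ denotes constants independent of $l,u,\lambda,\delta$ and of the sample.

\subsection{Error decomposition}

Let $\|g\|_\bz^2=\frac1l\sum_{i=1}^lg(x_i)^2$, and consider the two quadratic functionals
\[
J(f)=\|L_wf-f_\rho\|_\bz^2+\lambda\|f\|_K^2,\qquad
J_\bx(f)=\|\Lx f-f_\rho\|_\bz^2+\lambda\|f\|_K^2 .
\]
The sample errors are
\[
E_1=\sup_{f\in\HK}\{\cR(L_wf)-4J(f)\},\qquad E_2=J_\bx(f_\bz)-J_\bx(f_\lambda),
\]
and the hypothesis error is
\[
E_3=\sup_{f\in B_1}\big\{\|(\Lx-L_w)f\|_2^2+\|(\Lx-L_w)f\|_\bz^2\big\}.
\]

\begin{proposition}\label{prop1}
For every sample,
\begin{align*}
\cR(\Lx f_\bz)&\le2E_1+18(1+E_3/\lambda)\,J_\bx(f_\bz),\\
J_\bx(f_\bz)&\le E_2+2J(f_\lambda)+2E_3\|f_\lambda\|_K^2 .
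\end{align*}
\end{proposition}
\begin{prf}
Each of $J(f)$ and $J_\bx(f)$ is at most twice the other plus $2E_3\|f\|_K^2$. This gives the second inequality. Since $\pi$ is $1$-Lipschitz,
\[
\cR(\Lx f)\le2\cR(L_wf)+2E_3\|f\|_K^2\le2E_1+16J_\bx(f)+18E_3\|f\|_K^2 .
\]
The first inequality follows because $\|f\|_K^2\le J_\bx(f)/\lambda$.
\end{prf}

\subsection{Estimates of sample error}

For a random variable $Z\in[0,1]$, the inequalities $e^{-Z}\le1-Z/2$ and $e^Z\le1+2Z$ give
\begin{equation}\label{scalar}
\Ex e^{-Z}\le e^{-\Ex Z/2},\qquad \Ex e^{Z}\le e^{2\Ex Z}.
\end{equation}
We also use two classical facts, whose proofs we include. The first is Hoeffding's inequality for vectors (see \cite{pinelis} for sharper forms). The second is the volume comparison between covering numbers and singular values (see \cite{carl}).

\begin{lemma}\label{lem1}
Let $\xi_1,\dots,\xi_m$ be independent random vectors in a separable Hilbert space, with $\sum_i\|\xi_i\|^2\le v$ almost surely for a constant $v>0$. Then $S=\sum_i(\xi_i-\Ex\xi_i)$ satisfies $\Ex\exp(\|S\|^2/(16v))\le\sqrt2$.
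\end{lemma}
\begin{prf}
Let $\eta_i=\xi_i-\xi_i'$, where the $\xi_i'$ are independent copies, and let $\epsilon_i$ be independent fair signs. By Jensen's inequality and symmetry, we may replace $S$ by $\sum_i\epsilon_i\eta_i$. Condition on the $\eta_i$ and expand in an orthonormal basis of their span. This gives $\|\sum_i\epsilon_i\eta_i\|^2=\sum_kv_kZ_k^2$, where $v_k\ge0$, $\sum_kv_k=\sum_i\|\eta_i\|^2\le4v$, and each $Z_k$ is a linear combination of the signs with variance one. By convexity it suffices to show $\Ex e^{Z_k^2/4}\le\sqrt2$. With $G$ an independent standard normal variable, $\cosh x\le e^{x^2/2}$ gives
$\Ex e^{Z_k^2/4}=\Ex e^{GZ_k/\sqrt2}\le\Ex e^{G^2/4}=\sqrt2$.
\end{prf}

\begin{lemma}\label{lem2}
Let $A\in\{L_w,\Lx\}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $\|Af\|_\bz^2$ on a finite-dimensional subspace of $\HK$. Under Assumption \ref{ass1}(a),
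\[
\sum_j\log(1+\mu_j/\lambda)\le\Lambda:=C_0\lambda^{-\sigma/2},
\]
where $C_0>0$ depends only on $s,c_{s,K},\omega,\kappa$.
\end{lemma}
\begin{prf}
By \eqref{bounded}, each functional $f\mapsto Af(x_i)$ has norm at most $b$. Hence $\sum_j\mu_j\le b^2$, which settles the case $s\ge2$.

Let $s<2$ and $\mu_j>0$. In the seminorm $\|\cdot\|_\bz$, the set $AB_1$ contains a $j$-dimensional Euclidean ball of radius $\sqrt{\mu_j}$. By volume, covering that ball takes at least $2^j$ balls of half the radius. So \eqref{bounded} gives $j\log2\le c_{s,K}(2\omega/\sqrt{\mu_j})^s$, that is, $\mu_j\le Cj^{-2/s}$. The sum is therefore at most
\[
\int_0^\infty\log(1+Cx^{-2/s}/\lambda)\,dx=(C/\lambda)^{s/2}\int_0^\infty\log(1+x^{-2/s})\,dx,
\]
and the last integral is finite.
\end{prf}

The next estimate is the main step.

\begin{proposition}\label{prop2}
With confidence $1-e^{-t}$, $E_1\le(16t+8\Lambda)/l$.
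\end{proposition}
\begin{prf}
For a fixed function $g$, apply \eqref{scalar} to the independent variables $\frac14(\pi(g)-f_\rho)^2(x_i)$, $i\le l$. Since $|\pi(g)-f_\rho|\le|g-f_\rho|$, we get
\begin{equation}\label{one}
\Ex\exp\Big(\frac l8\cR(g)-\frac l4\|g-f_\rho\|_\bz^2\Big)\le1 .
\end{equation}
Fix a finite-dimensional subspace $V\subset\HK$. Take $g=L_wh$, multiply by $e^{-l\lambda\|h\|_K^2/4}$, and integrate over $h\in V$. By Tonelli's theorem and Markov's inequality, with confidence $1-e^{-t}$,
\begin{equation}\label{integral}
\int_V\exp\Big(\frac l8\cR(L_wh)-\frac l4J(h)\Big)dh\le e^t\int_Ve^{-l\lambda\|h\|_K^2/4}\,dh .
\end{equation}

Fix a sample satisfying \eqref{integral}, and let $f\in V$ be arbitrary. Expand
\[
J(f+h)=J(f)+\varphi(h)+q(h),\qquad q(h)=\|L_wh\|_\bz^2+\lambda\|h\|_K^2,
\]
where $\varphi$ is linear. Let $\gamma$ be the centered Gaussian distribution on $V$ with density proportional to $e^{-lq/4}$. Translate the variable on the left of \eqref{integral} by $f$, and divide both sides by $\int_Ve^{-lq/4}$. By Lemma \ref{lem2},
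\[
\int\exp\Big(\frac l8\cR(L_w(f+h))-\frac l4J(f)-\frac l4\varphi(h)\Big)d\gamma(h)
\le e^t\prod_j\Big(1+\frac{\mu_j}\lambda\Big)^{1/2}\le e^{t+\Lambda/2}.
\]
Since $\int\varphi\,d\gamma=0$, Jensen's inequality gives
\[
\int\cR(L_w(f+h))\,d\gamma(h)\le2J(f)+\frac{8t+4\Lambda}l .
\]

Clipping is monotone, so at every point $\pi(L_wf)$ lies between $\pi(L_w(f+h))$ and $\pi(L_w(f-h))$. One of these two values is therefore at least as far from $f_\rho$ as $\pi(L_wf)$ is. Hence
\[
\cR(L_wf)\le\cR(L_w(f+h))+\cR(L_w(f-h)).
\]
Integrating against the symmetric measure $\gamma$, we obtain
\begin{equation}\label{transfer}
\cR(L_wf)\le4J(f)+(16t+8\Lambda)/l\qquad\text{for all }f\in V.
\end{equation}

Finally, let $V$ run through a fixed increasing sequence of subspaces with dense union. The events \eqref{transfer} decrease, so their intersection has probability at least $1-e^{-t}$. On this intersection the inequality extends to $\HK$ by continuity.
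\end{prf}

The estimate of $E_2$ is the usual fixed-design computation for ridge regression (see, e.g., \cite{hsu}).

\begin{proposition}\label{prop3}
With confidence $1-3e^{-t}$,
\[
E_2\le16t\Lambda/l\qquad\text{and}\qquad J(f_\lambda)\le2D(\lambda)+(1+b\|f_\lambda\|_K)^2\,t/l .
\]
\end{proposition}
\begin{prf}
Condition on $\bx$. The labels are then independent, with means $f_\rho(x_i)$. Let $\phi_i\in\HK$ represent the functional $f\mapsto\Lx f(x_i)$, and let $T=\frac1l\sum_{i\le l}\langle\cdot,\phi_i\rangle_K\phi_i$. Then $f_\bz=(T+\lambda)^{-1}\frac1l\sum_iy_i\phi_i$. The minimizer $\bar f$ of $J_\bx$ is given by the same formula with $f_\rho(x_i)$ in place of $y_i$. With $\psi_i=\frac1l(T+\lambda)^{-1/2}\phi_i$, it follows that
\[
E_2\le J_\bx(f_\bz)-J_\bx(\bar f)=\|(T+\lambda)^{1/2}(f_\bz-\bar f)\|_K^2
=\Big\|\sum_{i=1}^l(y_i-f_\rho(x_i))\psi_i\Big\|_K^2 .
\]
Apply Lemma \ref{lem2} to $\Lx$ on the span of the $\phi_i$. Since $\frac x{1+x}\le\log(1+x)$,
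\[
\sum_i\|\psi_i\|_K^2=\frac1l\operatorname{tr}\big((T+\lambda)^{-1}T\big)=\frac1l\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\frac\Lambda l .
\]
Lemma \ref{lem1} for $\xi_i=y_i\psi_i$ and Markov's inequality give the first claim with confidence $1-2e^{-t}$.

For the second claim, apply \eqref{scalar} to $(L_wf_\lambda-f_\rho)^2(x_i)/(1+b\|f_\lambda\|_K)^2\in[0,1]$. By Markov's inequality, with confidence $1-e^{-t}$,
\[
\|L_wf_\lambda-f_\rho\|_\bz^2\le2\|L_wf_\lambda-f_\rho\|_2^2+(1+b\|f_\lambda\|_K)^2\,t/l .
\]
Now add $\lambda\|f_\lambda\|_K^2$ to both sides.
\end{prf}

\subsection{Estimate of hypothesis error}

As is customary for empirical integral operators \cite{rosasco}, we view $\Lx$ as an average of independent vectors.

\begin{proposition}\label{prop4}
With confidence $1-2e^{-t}$, $E_3\le64b^2t/n$.
\end{proposition}
\begin{prf}
Define
\[
S(x)=\sum_{i=1}^n\Big(w(x,x_i)K_{x_i}-\int w(x,x')K_{x'}\,d\rho_\cX(x')\Big),\qquad
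F(x)=\frac{\|S(x)\|_K^2}{32nb^2}.
\]
Then $(\Lx-L_w)f(x)=\frac1n\langle f,S(x)\rangle_K$. By the Cauchy--Schwarz inequality,
\[
E_3\le\frac{64b^2}n\int F\,d\nu,\qquad \nu=\frac12\rho_\cX+\frac1{2l}\sum_{j=1}^l\delta_{x_j}.
\]
For fixed $x$, Lemma \ref{lem1} with $v=nb^2$ gives $\Ex e^{F(x)}\le2$.

At a sample point $x_j$, let $S'$ be $S(x_j)$ without its $j$th summand. That summand has norm at most $2b$, so $F(x_j)\le\|S'\|_K^2/(16nb^2)+\frac14$. Lemma \ref{lem1} applies to $S'$ conditionally on $x_j$, and gives $\Ex e^{F(x_j)}\le\sqrt2\,e^{1/4}<2$.

Jensen's inequality now gives $\Ex\exp(\int F\,d\nu)\le2$, and Markov's inequality finishes the proof.
\end{prf}

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2}}

\begin{prf}[Proof of Theorem \ref{thm1}]
Propositions \ref{prop2}--\ref{prop4} hold together with confidence $1-6e^{-t}=1-\delta$. We have $D(\lambda)\le c_\beta\lambda^\beta$, $\|f_\lambda\|_K^2\le c_\beta\lambda^{\beta-1}$ and $1/n\le1/l\le W$. Inserting Propositions \ref{prop3} and \ref{prop4} in the second inequality of Proposition \ref{prop1} therefore gives
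\begin{equation}\label{insample}
J_\bx(f_\bz)\le CtW .
\end{equation}
Also $E_1\le CtW$ and $1+E_3/\lambda\le Ct(1+\frac1{\lambda n})$. The first inequality of Proposition \ref{prop1} yields \eqref{main}.

The first term in \eqref{A} is $(\lambda l)^{-s/(2+s)}$. If $\lambda l<1$, it exceeds $1$, and \eqref{A} follows from $\cR\le4$. If $\lambda l\ge1$, then $1+\frac1{\lambda n}\le2$ and
\[
W\le(\lambda l)^{-1}+2\lambda^\beta\le(\lambda l)^{-s/(2+s)}+2\lambda^\beta,
\]
so \eqref{A} follows from \eqref{main}.

The first term in \eqref{B} is $U^{2/(2+s)}$, where $U=\lambda^{-s/2}/l$. If $U>1$, the bound is again trivial. If $U\le1$, then $\lambda^{-\sigma/2}/l\le U\le U^{2/(2+s)}$, so $W$ is at most the bracket in \eqref{B}, term by term. Thus \eqref{main} implies \eqref{B} when $\lambda n\ge1$.
\end{prf}

\begin{prf}[Proof of Theorem \ref{thm2}]
In all three cases $1/l\le\lambda\le1$. Case (i) follows by substitution in \eqref{B}. In cases (ii) and (iii) we also have $\lambda\ge l^{-2/(2\beta+\sigma)}$. Hence $W\le3\lambda^\beta=3l^{-\theta}$, and \eqref{main} applies.
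\end{prf}

\section{Small regularization parameters}\label{section5}

It remains to discuss the variant \eqref{B} for $\lambda<1/(l+u)$. With the capacity condition on the outer kernel, it extends to two further ranges. The second contains $\lambda=l^{-2/a}$, and so gives \eqref{corrected} for every $a$.

\begin{proposition}\label{prop5}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{itemize}
\item[\rm(i)] If $p\le s$, then \eqref{B} holds for all $\lambda>0$, even with $\log(6/\delta)$ in place of its square.
\item[\rm(ii)] For arbitrary $p$, \eqref{B} holds for all $\lambda\ge l^{-2/(2\beta+s)}$.
\end{itemize}
\end{proposition}
\begin{prf}
As above, we may assume $M=1$ and $\lambda,U\le1$, so that $W$ is at most the bracket in \eqref{B}. Fix $R>0$ and let $\varepsilon^{2+p}=R^p/l$. The set $\tilde B_R$ has an $\varepsilon$-net with at most $\exp(c_{p,w}l\varepsilon^2)$ elements. By \eqref{one} and a union bound over this net, with confidence $1-e^{-t}$,
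\[
\cR(g)\le C\big(\|g-f_\rho\|_\bz^2+\varepsilon^2+t/l\big)\qquad\text{for all }g\in\tilde B_R .
\]
Use this event in place of that of Proposition \ref{prop2}. If $\kappa\|f_\bz\|_K\le R$, then $\Lx f_\bz\in\tilde B_R$, and \eqref{insample} gives
\begin{equation}\label{outer}
\cR(\Lx f_\bz)\le CtW+C(R^p/l)^{2/(2+p)} .
\end{equation}

(i) Comparison with $f=0$ shows that $\lambda\|f_\bz\|_K^2\le1$, so we can take $R=\kappa\lambda^{-1/2}$. The last term of \eqref{outer} is then at most $CU^{2/(2+p)}\le CU^{2/(2+s)}$.

(ii) By Theorem \ref{thm1} we may assume $\lambda l<1$. Since also $1/l\le U\le\lambda^\beta$, we have $W\le3\lambda^{\beta-1}/l\le3\lambda^{2\beta-1}$. By \eqref{insample}, we can take $R=C\sqrt t\,\lambda^{\beta-1}$. If $p\le2$, the last term of \eqref{outer} is at most $C\sqrt t\,\lambda^{\beta-1}l^{-2/(2+p)}$, as required.

If $p>2$, use \eqref{main} instead. It bounds the excess risk by $Ct^2\lambda^{\beta-2}l^{-2}\le Ct^2\lambda^{2\beta-2}l^{-1}$. Since $\cR\le2\sqrt{\cR}$, the excess risk is at most $Ct\lambda^{\beta-1}l^{-1/2}\le Ct\lambda^{\beta-1}l^{-2/(2+p)}$.
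\end{prf}

The argument of \cite{tao} would give \eqref{B} with no restriction. However, the proof of Proposition 2 there applies an inequality for a fixed function class to a class that depends on the labeled inputs through $\Lx$. The following example shows that this dependence matters.

\begin{proposition}\label{prop6}
There are $\cX,\rho,K,w$ satisfying Assumptions \ref{ass1} and \ref{ass2} with $s=1/13$ and $p=\beta=1$, for which no constant $c$ makes \eqref{B} valid for all $l,\lambda,\delta$.
\end{proposition}
\begin{prf}
For $k\ge1$, choose a set $\cX_k\subset(2^{-k-1},2^{-k}]$ of $4^k$ points, each of mass $8^{-k}$. Let $\cX=\{0\}\cup\bigcup_k\cX_k$, and let $y$ be a fair sign independent of $x$. Then $M=1$, $f_\rho=0$ and $D(\lambda)=0$. For $x,x'\in\cX_k$ and $r=2^k$, set
\[
K(x,x')=r^{-2},\qquad
w(x,x')=\begin{cases}r^{-4},&x\ne x',\\(2-r)r^{-4},&x=x'.\end{cases}
\]
Let both kernels vanish at all other pairs. They are continuous. The space $\HK$ consists of the functions $f=\sum_k\alpha_k1_{\cX_k}$ with $\|f\|_K^2=\sum_k4^k\alpha_k^2<\infty$.

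On $\cX_k$, members of $B_1$ are constant and bounded by $2^{-k}$, and members of $\tilde B_1$ are bounded by $8^{-k}$. Discretizing the values that can exceed $\varepsilon$ gives, as $\varepsilon\to0$,
\[
\log\mathcal N_\infty(B_1,\varepsilon)=O(\log^2(1/\varepsilon)),\qquad
\log\mathcal N_\infty(\tilde B_1,\varepsilon)=O(\varepsilon^{-2/3}\log(1/\varepsilon)).
\]
Both quantities vanish for $\varepsilon\ge1$, so Assumption \ref{ass1} holds.

Fix $k\ge2$, and take $l=r^2$, $u=1$ and $\lambda=l^{-8}$. Consider the event that
\begin{itemize}
\item exactly $r$ labeled inputs lie in $\cX_k$;
\item these inputs are distinct;
\item the mean $\bar y$ of their labels is nonzero;
\item the unlabeled input lies outside $\cX_k$.
\end{itemize}
The first condition has probability at least $1/(l+1)$, because $r$ is the mode of the binomial count. Given the preceding conditions, each of the others has probability at least $1/2$. So the event has probability at least $1/(8(l+1))$.

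On this event, $\Lx f$ equals $v=\alpha_kr^{-4}/(l+1)$ at the sampled points of $\cX_k$, and equals $rv$ at its other points. The objective defining $f_\bz$ splits over the blocks. Its $k$th part is
\[
\frac1l\sum_{i:\,x_i\in\cX_k}(y_i-v)^2+\lambda r^{10}(l+1)^2v^2,
\]
which is minimized at $v=\bar y/(1+\lambda r^{11}(l+1)^2)$. Here $\lambda r^{11}(l+1)^2\le4/r\le1$, and $|\bar y|\ge2/r$ because $r$ is even. Hence $|rv|\ge1$, and
\[
\cR(\Lx f_\bz)\ge(r^2-r)r^{-3}\ge\tfrac12\,l^{-1/2}.
\]
For $\delta=1/(16(l+1))$, however, the right side of \eqref{B} is $O(l^{-2/3}\log^2l)$. So \eqref{B} fails for large $k$.
\end{prf}

\section{Conclusion}\label{section6}

The generalization bound of \cite{tao} follows from the explicit ridge solution, Hoeffding's inequality, a volume comparison and one Gaussian integral. The proof accounts for the dependence of the Fredholm kernel on the labeled inputs, and it uses only the capacity of the inner kernel. The outer kernel in Proposition \ref{prop6} is indefinite. We do not know whether \eqref{B} holds for every $\lambda$ when $w$ is positive semidefinite.

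\end{document}
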